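# Sub-band State Tracking: Nearly Tight Message Sizes for Linear Distributed LQR Control on Vertex-Transitive Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how long the messages of $L$ networked agents must be if one exchange between neighbors per step is to bring their Linear Quadratic Regulator (LQR) cost within a factor $1+\varepsilon$ of the centralized optimum. The agents have scalar states, unit cost weights and Gaussian process noise. Their input gains are at most $1/\tau$, and their coupling matrix is arbitrary subject to $\|A\|\le 1-1/\tau$. For linear controllers on any connected vertex-transitive communication graph, we determine the worst-case number of reals per message, up to the degree and a polylogarithmic factor in $L\tau$. This holds for small $\varepsilon$ whenever $T=\varepsilon\tau$ exceeds the diameter by a polylogarithmic factor, a condition that is nearly necessary. The answer is $1+(L/T)^{1/k}+\sqrt L/T$ on tori of fixed dimension $k\ge2$, and $1+\sqrt L/T$ on graphs of logarithmic diameter. It is attained by a periodic controller that tracks the global state in frequency bands, and this controller can be learned when the model is unknown. In contrast, time-invariant linear controllers on bounded-degree graphs need $\Omega(\sqrt{L/\log L})$ reals per message in the worst case, however large $\tau$ is.

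## 1 Introduction

The optimal controller of an interconnected linear system generally feeds every state back to every input. Agents in a large network cannot run it directly. Each measures only its own state and talks to a few neighbors, who need not be the agents to which it is physically coupled.

Wang, Lin, Jafarkhani and Zhang [1] proposed to close this gap by *state tracking*. Every agent keeps an estimate of the global state, averages it with its neighbors' estimates, and applies a learned gain to it. Their motivation is that communication constraints put the global state out of reach in large systems. Yet the tracker sends a vector as long as the global state over every link at every step. The underlying question therefore remains: how much local communication does centralized performance require?

We answer this question for linear controllers on vertex-transitive graphs, and for stable plants with time constant $\tau$ in the sense of Assumption 1. At relative accuracy $\varepsilon$, such a plant tolerates a latency of order $T=\varepsilon\tau$. One can thus circulate the global state once every $T$ steps, which takes about $L/T$ numbers per message. We show that much less is often enough.

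The difficulty is that the states need not vary slowly. A lightly damped network can oscillate at all frequencies, so an agent needs $T$ quite different inputs in $T$ steps. However, the plant has only $L$ modes, and $T$ steps resolve them into only $O(T)$ frequency bands. It suffices to deliver a few amplitudes per band to each agent, and these can be computed inside the network.

Let $\varphi(v)$ be the least radius $s\ge1$ at which a ball of the communication graph contains at least $v$ agents. Define

$$\beta(T)=\max_{v\in\{1,\dots,\lceil L/T\rceil\}}\ \varphi(v)\Big(1+\frac{\sqrt{L/v}}{T}\Big).\tag{1}$$

For the plants and graphs just described, our contributions are as follows.

- We introduce *sub-band state tracking*. If $T$ exceeds the diameter by a polylogarithmic factor, it is $(1+\varepsilon)$-optimal with $\beta(T)\,\mathrm{polylog}(L\tau)$ reals per message. It can be learned in polynomially many steps with the same message size.
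- For small $\varepsilon$ and $T\ge1$, we prove a worst-case lower bound that matches up to the degree and logarithms. It covers all time-varying linear controllers, even those that know the model, have unlimited memory, and signal through the plant.
- We show that time-invariant linear controllers on bounded-degree graphs need $\Omega(\sqrt{L/\log L})$ reals per message in the worst case, for small $\varepsilon$ and every $\tau\ge4$. Time variation is therefore essential for short messages.

## 2 Related Work

**Distributed LQR Control and Learning.** Optimal controllers under delays are known when information travels at least as fast as physical influence [2], and they can be learned with square-root regret [3]. These results do not constrain the message size. The tracker of [1] and distributed observers such as [4] exchange estimates of the full state. Local resources suffice when the coupling is itself local in the communication graph [5, 6]. Here, as in [1], the two graphs may be unrelated.

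**Control under Communication Constraints.** Data-rate theorems [7] and recent work on quantized online LQR [8] count the bits on a link between a plant and a controller. We count real numbers on every link of a network. That time-varying decentralized feedback can achieve what time-invariant feedback cannot goes back at least to [9], in the context of stabilization.

**Distributed Linear Algebra.** Partitioning a matrix into squares computes one dense matrix–vector product on $L$ well-connected processors with about $\sqrt L$ words per processor [10]. The closest topology-dependent work is [11], which gives matching cut and counting bounds for Cartesian products on trees. A parameter count for networked regression appears in [12]. These works treat a single computation. A controller must deliver a stream of results on time, inside a feedback loop that can itself carry information.

We use several known tools. The band expansion adapts Taylor expansions from fast Fourier and Laplace transforms [13, 14], and is made stable by [15]. The routing uses random intermediate nodes [16] and random delays [17]. The lower bounds use ball growing [18] and the counting of sign patterns [19, 20].

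## 3 Problem Formulation

### 3.1 Notation

We write $[L]=\{1,\dots,L\}$ with $L\ge2$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Logarithms are natural, and $c,C$ denote positive absolute constants that may change between occurrences. For a set $\Omega$ of agents, $\partial\Omega$ is the set of communication links leaving it.

### 3.2 Multi-Agent LTI System Model

Agent $i\in[L]$ has a scalar state $x_i$ and a scalar input $u_i$. The stacked vectors obey

$$X(t+1)=AX(t)+BU(t)+w(t),\qquad X(0)=0,$$

where $B$ is diagonal and the $w(t)$ are independent $\mathcal N(0,I)$ vectors. The cost is

$$J=\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb E\big(|X(t)|^2+|U(t)|^2\big).$$

The model of [1] has no noise. We include it because a known noise-free plant needs no communication once its initial state has been shared.

**Assumption 1 (Time Constant).** For a known $\tau\ge4$ and $\delta=1/\tau$, we have $\|A\|\le1-\delta$ and $\|B\|\le\delta$.

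We call such plants *admissible*. The matrix $A$ may be dense, non-normal and far from the identity. After rescaling the inputs, the bound on $B$ is equivalent to input gains at most $1$ with input weight $\tau^2$. We put $\ell=\log(L\tau)$.

### 3.3 Distributed LQR Control with Short Messages

The agents know an undirected communication graph $\mathcal G^c$. At step $t$, agent $i$ measures $x_i(t)$, applies $u_i(t)$, and sends $b$ real numbers to each neighbor. These can be used from step $t+1$ on. We call $b$ the *message size*.

A controller is *linear* if every input and message is a linear function of what its agent has measured and received so far. The coefficients are deterministic and may depend arbitrarily on the time and the plant. Some such restriction is needed, since an unrestricted encoder can pack many reals into one. A linear controller is *time-invariant* if each agent is a finite-dimensional LTI system.

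Let $J^*$ be the optimal centralized cost. A positive integer $b$ is *sufficient* if every admissible plant has a linear controller with message size $b$ and $J\le(1+\varepsilon)J^*$. Our goal is to determine the least sufficient size $b^*(\tau,\varepsilon)$, which is $\infty$ if there is none. Throughout, $T=\varepsilon\tau$.

## 4 Distributed Control with Sub-band State Tracking

We first describe a centralized controller that tolerates latency. We then factor it by frequency and distribute the factors.

### 4.1 Global State based Control

Let $S$ be the positive definite solution of the Riccati equation

$$S=I+A^\top SA-A^\top SBH^{-1}B^\top SA,\qquad H=I+B^\top SB.$$

Then $J^*=\operatorname{tr}S$, and the optimal gain is $K^*=-H^{-1}B^\top SA$. Put $F=A+BK^*$. Comparison with the zero input gives $I\preceq S\preceq\frac{\tau}{2-\delta}I$. Consequently

$$L\le J^*\le\tau L,\quad I\preceq H\preceq2I,\quad\|K^*\|\le\tfrac12,\quad\|F\|\le1-\tfrac\delta2,\quad\operatorname{tr}(K^{*\top}HK^*)\le\delta^2\operatorname{tr}S^2\le\delta J^*.\tag{2}$$

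The optimal Q-factor exceeds its minimum over $U$ by $e^\top He$, where $e=U-K^*X$. Summing over time gives

$$\sum_{t<n}\mathbb E\big(|X(t)|^2+|U(t)|^2\big)=nJ^*-\mathbb E\,X(n)^\top SX(n)+\sum_{t<n}\mathbb E\,e(t)^\top He(t).\tag{3}$$

Divide time into frames of length $h\le\tau$. A *frame controller* has the form

$$Z_0=0,\qquad Z_{k+1}=E_1X(kh)+E_2Z_k,\qquad U(kh+s)=G_sZ_k\quad(0\le s<h).\tag{4}$$

It is *$\eta$-accurate* if $E_1$, $E_2$ and $G_s$ are within $\eta$ in operator norm of $A^h$, $F^h-A^h$ and $K^*F^s$, respectively. The vector $Z_{k+1}$ predicts $X((k+1)h)$, and a whole frame is available to compute it and the inputs derived from it.

### 4.2 Sub-band State Tracking

Fix $\eta=c_0\tau^{-2}/2$, where $c_0\le1$ is the constant of Lemma 1 below. We construct matrices $G_s$ that are cheap to distribute.

**Modes.** By [15, Theorem 1.1], for every $L\times L$ matrix $F$ and $\vartheta\in(0,1)$ there is a complex matrix $F'=V\operatorname{diag}(\lambda_j)V^{-1}$ with

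$$\|F'-F\|\le\vartheta\|F\|,\qquad\|V\|\,\|V^{-1}\|\le4L^{3/2}(1+1/\vartheta).$$

Take $\vartheta=\eta/(2h)$. Then $\|F'\|\le1$, so $|\lambda_j|\le1$ and $\|F'^s-F^s\|\le\eta/2$ for $s\le h$.

**Bands.** Let $k_*=\lceil\log_2h\rceil$. Split the closed unit disc into the annuli $2^{-k-1}<1-|\lambda|\le2^{-k}$ for $0\le k<k_*$, and a last annulus $1-|\lambda|\le2^{-k_*}$. Annulus $k$ has a $2^{-k}/6$-net with $O(2^k)$ points. This gives $O(h)$ centers such that every $\lambda$ in the disc has a center $\mu$ with

$$|\mu|+2|\lambda-\mu|\le|\lambda|+3|\lambda-\mu|\le1+1/h.$$

For $s\le h$, the binomial theorem gives

$$\Big|\lambda^s-\sum_{p<p_0}\binom sp\mu^{s-p}(\lambda-\mu)^p\Big|\le2^{-p_0}\big(|\mu|+2|\lambda-\mu|\big)^s\le3\cdot2^{-p_0},\tag{5}$$

where terms with $p>s$ are zero.

Group the modes by center, and split the groups into *bands* $I_1,\dots,I_m$ of size at most $\rho=\lceil L/h\rceil$. There are at most $\min(Ch,L)$ nonempty groups, so we can have $m\le CL/\rho$. Let $\mu_f$ be the center of band $f$.

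**Amplitudes.** For $\xi=V^{-1}Z_k$, define

$$\psi_{i,f,p}=\sum_{j\in I_f}(K^*V)_{ij}(\lambda_j-\mu_f)^p\,\xi_j,\qquad u_i(kh+s)=\operatorname{Re}\sum_{f\le m}\sum_{p<p_0}\binom sp\mu_f^{s-p}\,\psi_{i,f,p}.\tag{6}$$

This specifies $G_s$. By (5),

$$\|G_s-K^*F^s\|\le\eta/2+3\cdot2^{-p_0}\|V\|\,\|V^{-1}\|\le\eta$$

for some $p_0=O(\ell)$. An agent that knows its amplitudes $\psi_{i,f,p}$ can generate a whole frame of inputs by itself.

### 4.3 The Distributed Controller

The network needs only one operation. In a *band product* with matrix $W$, each agent $j$ starts with a number $\xi_j$, and each agent $i$ ends with the $m$ sums $\sum_{j\in I_f}W_{ij}\xi_j$. Adding these sums gives $(W\xi)_i$.

**Algorithm 1 (Sub-band State Tracking, frame $k$).** Agent $i$ stores coordinate $i$ of $\xi^{(k)}=V^{-1}Z_k$ and its own amplitudes. All are initially zero, and $h$ is even.

1. Throughout the frame, apply the inputs (6), using the amplitudes computed in the previous frame.
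2. In the first $h/2$ steps, use two parallel band products to compute
$$\xi^{(k+1)}=V^{-1}A^hX(kh)+V^{-1}(F^h-A^h)V\xi^{(k)}.$$
3. In the last $h/2$ steps, use $p_0$ parallel band products to compute the amplitudes of $\xi^{(k+1)}$.

This is an $\eta$-accurate frame controller. A complex band product amounts to four real ones, so $O(\ell)$ real band products run at any time.

## 5 Performance Analysis

**Assumption 2 (Communication Graph).** $\mathcal G^c$ is connected and vertex-transitive, with degree $d$ and diameter $D$.

Under this assumption all balls of a given radius have the same size, and $\varphi\le D$. For integers $k\ge1$ we also have

$$\varphi(v)\le3k\,\varphi(\lceil v/k\rceil),\qquad\beta(T/k)\le3k^2\beta(T)\quad(T\ge k).\tag{7}$$

To see this, put $s=\varphi(\lceil v/k\rceil)$. Either $D\le3ks$, or a ball of radius $3ks$ contains $k$ disjoint balls of radius $s$ centered along a shortest path. This proves the first inequality, and the second follows from (1).

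The first two lemmas analyze Algorithm 1.

**Lemma 1 (Cost of Latency).** *There is an absolute $c_0\in(0,1]$ such that, under Assumption 1, every $c_0\tau^{-2}$-accurate frame controller with $h\le\tau$ has $J\le(1+3h/\tau)J^*$.*

**Lemma 2 (Band Products).** *Suppose Assumption 2 holds and $CD\ell^3\le h\le\tau$. For the bands of Section 4.2, any real band product can be computed linearly in $h/2$ steps with message size $C\ell^5\beta(h)$.*

The proofs are in Appendices A and B.

The next two lemmas give the obstructions. Let $\varepsilon_0=10^{-9}$; we have not optimized constants. Both lemmas suppose that Assumption 2 holds, $\varepsilon\le\varepsilon_0$, $T\ge1$, and $b$ is sufficient.

**Lemma 3 (Small Cuts).** *$b\ge c\,\varphi(\lceil L/T\rceil)/(d\log L)$.*

The plant behind this bound moves its states from region to region like a conveyor. A region of about $L/T$ agents then needs a fresh number for each member at each step.

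**Lemma 4 (Dense Coupling).** *(a) For every $v\in[L]$,*
$$1+\frac{bTd\log L}{\varphi(v)}\ge\frac{c\sqrt{L/v}}{\log L}.$$
*(b) $T\ge cD$.*

Here the network must approximate a dense matrix within $O(T)$ steps, and short messages give it too few free coefficients. The proofs of Lemmas 3 and 4 are in Appendices C–E.

**Theorem 1 (Optimal Message Size).** *Suppose Assumption 2 holds, $\tau\ge4$, $0<\varepsilon\le1$ and $T=\varepsilon\tau\ge1$.*

*(a) If $T\ge CD\ell^3$, then Algorithm 1 achieves*
$$b^*(\tau,\varepsilon)\le C\ell^6\beta(T).$$

*(b) If $\varepsilon\le\varepsilon_0$, then*
$$b^*(\tau,\varepsilon)\ge\frac{c\,\beta(T)}{d\log^2L},$$
*and $b^*(\tau,\varepsilon)=\infty$ when $T<cD$.*

*Proof.* (a) Take $h=2\lfloor T/6\rfloor$, which lies in $[T/4,T/3]$. Lemma 1 gives $J\le(1+\varepsilon)J^*$. By Lemma 2, the $O(\ell)$ parallel band products need message size $C\ell^6\beta(h)$. Since $\beta$ is nonincreasing, (7) gives $\beta(h)\le C\beta(T)$.

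(b) Let $b$ be sufficient and $v\le\lceil L/T\rceil$. Lemma 3 gives $\varphi(v)\le Cbd\log L$. Lemma 4(a) then gives

$$\frac{\varphi(v)\sqrt{L/v}}T\le\frac{C\varphi(v)\log L}T+Cbd\log^2L\le Cbd\log^2L.$$

Adding the two bounds and maximizing over $v$ proves the inequality. The last claim is Lemma 4(b). ∎

Algorithm 1 is periodic. The next result shows that its time variation cannot be removed.

**Theorem 2 (Time-Invariant Controllers).** *Let $\mathcal G^c$ be any connected graph of maximum degree $d$, and let $\tau\ge4$. If $1\le b\le c\sqrt{L/\log L}/d$, then there is an admissible plant on which every time-invariant linear controller with message size $b$ has $J>(1+\varepsilon_0)J^*$.*

The proof is in Appendix E. It also applies when the $b$ numbers are spread over several exchanges within a step, as in the tracker of [1] with its gains held fixed.

Finally, the agents need not know the model.

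**Theorem 3 (Unknown Model).** *Under the hypotheses of Theorem 1(a), let $\alpha\in(0,1)$. There is a distributed learning algorithm with message size $C\ell^6\beta(T)$ that, on any unknown admissible plant, selects a linear controller of that message size after $\mathrm{poly}(L,\tau,1/\alpha)$ steps. With probability at least $1-\alpha$, this controller has $J\le(1+\varepsilon)J^*$.*

The proof is in Appendix F. The algorithm estimates the model by least squares and uses no coordinator.

## 6 Examples

Substituting the growth of balls into (1) gives the following values for $\varepsilon\le\varepsilon_0$. All entries and comparisons in this section are up to polylogarithmic factors in $L\tau$.

| Communication graph | Feasible range | Message size $b^*$ |
|---|---|---|
| Ring | $T\gtrsim L$ | $1$ |
| Torus with equal sides, fixed dimension $k\ge2$ | $T\gtrsim L^{1/k}$ | $1+(L/T)^{1/k}+\sqrt L/T$ |
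| Hypercube, cube-connected cycles, bounded-degree Cayley expander | $T\gtrsim1$ | $1+\sqrt L/T$ |

Take $T\approx\sqrt L$. The tracker of [1] sends about $L$ numbers per message, and circulating the state once per frame takes $\sqrt L$. The optimum is $L^{1/4}$ on a two-dimensional torus and polylogarithmic on an expander.

Both obstructions can govern the same network. On tori of dimension $k\ge4$, dense coupling dominates below $T=L^{(k-2)/(2k-2)}$, and small cuts dominate above it.

## 7 Conclusions and Future Work

For admissible plants on vertex-transitive graphs, the worst-case message size of near-optimal linear control is determined, up to the degree and logarithms, by the growth of the graph and the latency budget $\varepsilon\tau$. Sub-band state tracking attains it.

Several questions remain open. The lower bounds do not cover nonlinear protocols with finitely many bits. Irregular or time-varying graphs, and unstable plants, are not treated. Local memory and computation are not counted, and the learning time in Theorem 3 is a crude polynomial.

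# Appendix

## A Proof of Lemma 1

Let the controller be $\eta$-accurate with $\eta\le c_0\tau^{-2}$. Write $\|Y\|_2=(\mathbb E|Y|^2)^{1/2}$ for random vectors. Put

$$R_k=X(kh)-Z_k,\qquad W_{k,s}=\sum_{j<s}A^jw(kh+s-1-j),\qquad\omega=\sqrt{hL},$$

so that $\|W_{k,s}\|_2\le\omega$ for $s\le h$. Since $\sum_{j<s}A^{s-1-j}BK^*F^j=F^s-A^s$, we have

$$|X(kh+s)-F^sZ_k-A^sR_k-W_{k,s}|\le s\delta\eta|Z_k|\le\eta|Z_k|,$$
$$|Z_{k+1}-F^hZ_k-A^hR_k|\le2\eta(|Z_k|+|R_k|).$$

Hence $|R_{k+1}-W_{k,h}|\le3\eta(|Z_k|+|R_k|)$.

For small $c_0$ we have $24\eta\tau\le1$. Induction then gives $\|R_k\|_2\le2\omega$ and $\|Z_k\|_2\le6\tau\omega$. Indeed, the error terms have norm at most $\omega$, and $(1-\delta/2)6\tau\omega+2\omega+\omega=6\tau\omega$.

It follows that

$$\big\|e(kh+s)+K^*(A^sW_{k-1,h}+W_{k,s})\big\|_2\le C\eta\tau\omega,$$

where $W_{-1,h}=0$. The vector $K^*(A^sW_{k-1,h}+W_{k,s})$ is a sum of fewer than $2h$ independent terms $K^*A^jw$. By (2) and $\omega^2\le hJ^*$,

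$$\|H^{1/2}e(kh+s)\|_2\le\big(\sqrt2+C\eta\tau^{3/2}\big)\sqrt{h\delta J^*}\le\sqrt{3h\delta J^*}$$

for small $c_0$. Now apply (3). ∎

## B Proof of Lemma 2

We use Chernoff's bound in the following form: a sum of independent $[0,1]$-valued variables with mean at most $\mu$ exceeds $2\mu+u$ with probability at most $\exp(-u)$.

We will build a tree $\mathcal T_j\subseteq\mathcal G^c$ rooted at each agent $j$, and a tree $\mathcal T_{i,f}$ rooted at $i$ for each agent $i$ and band $f$. They will have three properties:

- $\mathcal T_j$ meets $\mathcal T_{i,f}$ whenever $j\in I_f$;
- each tree has depth at most $CD\ell^3$;
- each link lies in at most $C\ell^5h\beta(h)$ trees.

**Step 1: routing short requests.** A *request* is a pair of agents, and its length is their distance. Let $n,s\ge1$. Suppose all requests have length at most $s$, and each agent occurs as an endpoint at most $n$ times. We claim that the requests can be joined by paths of length at most $Cs\ell$, with at most $Cns\ell$ paths through any agent.

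Let $\pi(u,z)$ be the Markov kernel proportional to $\exp(-\operatorname{dist}(u,z)/s)$. By transitivity its normalizer does not depend on $u$, and it is at least $1$. For a request $(u,v)$, draw $z$ from $\pi(u,\cdot)$ conditioned on $\operatorname{dist}(u,z)\le s\ell$. The excluded mass is at most $L\exp(-\ell)\le1/2$. The law of $z$ is therefore bounded by $2\pi(u,\cdot)$ and by $6\pi(v,\cdot)$. Join both $u$ and $v$ to $z$ by uniformly random shortest paths.

The quantity

$$\sum_{u,z:\ \operatorname{dist}(u,z)\le2s\ell}\pi(u,z)\,\Pr\{x\text{ lies on the random shortest path from }u\text{ to }z\}$$

is invariant under automorphisms, so it is the same for all $x$. Its sum over $x$ is at most $L(2s\ell+1)$. Thus the expected number of paths through $x$ is at most $6n(2s\ell+1)$. Independent choices, Chernoff's bound and a union bound prove the claim.

**Step 2: groups.** Put $\varphi_0=\varphi(\rho)\le\beta(h)$. Choose a maximal set of centers at pairwise distances greater than $2\varphi_0$, and assign each agent to a nearest center. Each cell has radius at most $2\varphi_0$ and at least $\rho$ agents. Split the cells into *groups* with sizes in $[\rho,2\rho)$.

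Fix an agent $o$. For a group not containing $o$, start at its member nearest to $o$ and walk $\varphi_0$ steps toward $o$, stopping if $o$ is reached. The group of the endpoint is its parent. This gives a tree of groups of depth at most $\lceil D/\varphi_0\rceil$. Arrange the children of each group in a balanced binary tree, and attach only the root of that binary tree to the parent. The new tree has degree at most $4$ and depth $O(D\ell/\varphi_0)$. Members of adjacent groups are within distance $14\varphi_0$.

In each group, distribute the indices $j\in[L]$ evenly among the members, and call the member that receives $j$ its *keeper*. Each member keeps at most $h$ indices. For each $j$, make a request between agent $j$ and the keeper of $j$ in its own group, and between the keepers of $j$ in adjacent groups. These requests have $n=O(h)$ and $s=O(\varphi_0)$.

**Step 3: placing the matrix entries.** Let $\kappa$ be the largest integer with $4^\kappa\le\max(1,\rho^2/L)$. Then $4^\kappa\le\rho$ and $\nu:=L4^\kappa/\rho^2\ge1/4$.

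For each band $I_f$ and group $g$, pad the array $I_f\times g$ to a square whose side is a power of two in $[2\rho,4\rho)$. Quarter it recursively $\kappa$ times. The whole square has level $\kappa$. The *leaves* have level $0$ and side $\sigma$, where $2^\kappa\le\sigma<4\rho/2^\kappa$.

Place each whole square at an independent uniform member of its group. Given the position of a level-$k$ square, place its four children independently and uniformly in the ball of radius $\varphi(4^k)$ around it. We claim that some outcome puts at most $C\ell^2\nu$ leaves at every agent.

Fix an agent $x$. Let $n_k$ be the conditional expected number of leaves at $x$, given the positions at level $k$. Uniform steps in balls are doubly stochastic. Given the position of a level-$k$ square, each of its $4^k$ leaves therefore lands at $x$ with probability at most $4^{-k}$. So each square contributes at most $1$ to $n_k$.

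Thus, given level $k$, the variable $n_{k-1}$ is a sum of independent $[0,1]$-valued variables with mean $n_k$. Likewise $n_\kappa$ is such a sum, with mean at most $m4^\kappa/\rho\le C\nu$. Any such sum $Y$ satisfies $\mathbb E\exp(Y/a)\le\exp(\mathbb EY/(a-1))$ for $a>1$. Applying this $\kappa+1$ times gives

$$\mathbb E\exp\Big(\frac{n_0}{2\kappa+2}\Big)\le\exp\Big(\frac{C\nu}{\kappa+1}\Big).$$

Hence $n_0\le2C\nu+(2\kappa+2)\log(2L)$, except with probability $1/(2L)$. A union bound proves the claim.

**Step 4: connecting the entries.** In a level-$k$ square, each strip of $\sigma$ rows meets $2^k$ leaves. Assign these rows evenly to these leaves, so that each leaf *represents* $\sigma/2^k$ rows. Do the same for columns.

For $k\ge1$, make a request between the representative of each row and its representatives in the two children that it meets. Do the same for columns. When $\kappa\ge1$ we have $\nu\le1$ and $\sigma\le8\sqrt L$. The requests of level $k$ thus have

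$$n=O(\ell^2\sqrt L/2^k),\qquad s=O(\ell\,\varphi(4^k)).$$

Since $4^k\le\rho$, definition (1) gives $ns=O(\ell^3h\beta(h))$.

Finally, in the square of $I_f\times g$, join the top representative of row $j$ to the keeper of $j$ in $g$. Join the top representative of column $i$ to agent $i$. These requests have $n=O(\ell^2\nu\rho/4^\kappa+h+m)=O(\ell^2h)$ and $s=O(\ell\varphi_0)$.

There are $O(\ell)$ classes of requests, each with $ns=O(\ell^3h\beta(h))$. Route each class by Step 1. Let $\mathcal T_j$ be a breadth-first tree, rooted at $j$, of the union of the paths made for $j$ in Step 2 and for row $j$. Define $\mathcal T_{i,f}$ in the same way from column $i$ in band $f$.

For $j\in I_f$, both trees contain the agent that hosts the leaf with entry $(j,i)$. Each link lies in $O(\ell^5h\beta(h))$ trees. The tree of groups contributes $O(D\ell^2)$ to the depth, and the levels contribute $O(D\ell^3)$. The three properties follow.

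**Step 5: scheduling.** Broadcast $\xi_j$ down $\mathcal T_j$. The host of entry $(j,i)$ forms $W_{ij}\xi_j$. After all broadcasts, sum these terms up each $\mathcal T_{i,f}$, one layer per step.

In each of the two phases, start every tree after an independent uniform delay in $\{0,\dots,\lfloor h/8\rfloor-1\}$. Each phase takes at most $h/4$ steps, because $h\ge CD\ell^3$. A given link is used at a given step by $O(\ell^5\beta(h))$ trees in expectation. Chernoff's bound and a union bound over at most $L^2h$ pairs of a link and a step finish the proof. ∎

## C Preliminaries for the Lower Bounds

**The plants.** Choose $n$ *sources* with joint state $a$, and $n$ *actuators* with joint state $y$ and input $u$. All other agents have zero rows and columns in $A$ and $B$. Let $\gamma=1-2\delta$. Let $\Pi$ be a permutation matrix, and let $M$ commute with $\Pi$ and satisfy $\|M\|\le1$. The plant

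$$a^+=\gamma\Pi a+w_a,\qquad y^+=\Pi(\gamma y+\delta Ma)+\delta u+w_y$$

is admissible. Pass to the moving coordinates $\Pi^{-t}a(t)$, $\Pi^{-t}y(t)$ and $\Pi^{-t-1}u(t)$, keeping the same letters. The cost and the law of the noise are unchanged, and

$$a^+=\gamma a+w_a,\qquad y^+=\gamma y+\delta Ma+\delta u+w_y.\tag{8}$$

For (8), the $y$-rows of the Riccati equation read

$$[S_{ya},S_{yy}]=[0,I]+\gamma(I+\delta^2S_{yy})^{-1}[\gamma S_{ya}+\delta S_{yy}M,\ \gamma S_{yy}].$$

So $S_{yy}=s_0I$, where $s_0(1-\gamma^2/h_0)=1$ and $h_0=1+\delta^2s_0$. Also $\gamma S_{ya}+\delta s_0M=\delta s_0^2M$. The actuators' part of $U-K^*X$, which we now call $e$, is therefore

$$e=u+k_1Ma+k_2y,\qquad k_1=\delta^2s_0^2/h_0,\quad k_2=\delta\gamma s_0/h_0.\tag{9}$$

The scalar equation gives $\delta s_0\le1/2$ and $\delta s_0(\delta s_0+4)\ge1$. Hence $\delta s_0\ge2/9$ and $1/25\le k_1\le1/4$.

**A good window.** Suppose a linear controller has $J\le(1+\varepsilon)J^*$. Finiteness of $J$ implies $\liminf_t\mathbb E|X(t)|^2/t=0$. By (2) and (3),

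$$\liminf_{t\to\infty}\frac1t\sum_{s<t}\mathbb E|e(s)|^2\le\varepsilon\tau L.\tag{10}$$

Let $\varepsilon\le\varepsilon_0$ and $T\ge1$, and let $r$ be the least even integer that is at least $2\cdot10^7T$. Then $r\le3\cdot10^7T\le\tau/16$. By (10), some window of $r$ steps, relabeled $0,\dots,r-1$, satisfies

$$\sum_{s<r}\mathbb E|e(s)|^2\le2rTL\le10^{-7}r^2L.\tag{11}$$

Every signal is linear in the independent noises. Keep only the terms due to $w_a$ and $w_y$ from step $0$ of the window onward. This does not increase second moments, so (11) persists. The new signals obey the same equations, with zero state and memory at step $0$. The coordinates of $a$ are then independent processes, with variances $\sigma_s^2=\sum_{k<s}\gamma^{2k}$. Since $\gamma^{2r}\ge1-4\delta r\ge1/2$,

$$\sigma_s^2\le r\quad(s<r),\qquad\sigma_s^2\ge r/4\quad(r/2\le s<r).\tag{12}$$

**Ball growing.** Put $\theta(v)=2\log L/\varphi(v)$. Under Assumption 2, every nonempty induced subgraph of $\mathcal G^c$ contains a nonempty set $\Omega$ with $|\Omega|\le v$ and at most $d\theta(v)|\Omega|$ links to the rest of that subgraph.

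If $\theta(v)>1$, a single agent works. Otherwise $\varphi(v)\ge2$, and the balls of the subgraph of radii $0,\dots,\varphi(v)-1$ around a fixed agent have fewer than $v$ agents. If none of them worked, each next ball would be larger by a factor exceeding $1+\theta(v)$. This would give more than $(1+\theta(v))^{\varphi(v)}\ge L$ agents.

## D Proof of Lemma 3

If $L<4r$, then $\varphi(\lceil L/T\rceil)\le C$, and the claim follows from $b\ge1$. Otherwise put $q=\lfloor L/(4r)\rfloor\ge L/(8r)$ and $\theta=\theta(q)$.

Repeated ball growing partitions the graph into pieces of size at most $q$, with at most $d\theta L$ links between pieces. Merge pieces to obtain disjoint sets $\Omega_1,\dots,\Omega_r$ with sizes in $[q,2q)$. They occupy at most $L/2$ agents, and $\sum_i|\partial\Omega_i|\le2d\theta L$.

Choose $q$ actuators in each set, and $n=qr$ sources outside all the sets. Let $\Pi$ map the actuators of $\Omega_i$ onto those of $\Omega_{i+1}$, cyclically. Take $M=I$ and a window satisfying (11).

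**Information carried by the plant.** By (8) and (9),

$$y(s+1)-(\gamma-\delta k_2)y(s)=f(s)+w_y(s),\qquad f(s)=\delta\big((1-k_1)a(s)+e(s)\big).$$

Let $\mathcal I$ be the mutual information between $w_a$ and the whole trajectory of $y$ in the window. The vector $w_y(s)$ is independent of $w_a$ and the past. The chain rule for Gaussian entropy, with (11) and (12), gives

$$2\mathcal I\le\sum_{s<r}\log\det\big(I+\operatorname{Cov}f(s)\big)\le\sum_{s<r}\mathbb E|f(s)|^2\le4\delta^2r^2L\le L/64.\tag{13}$$

**Information needed by a region.** In moving coordinates, the actuators of $\Omega_i$ produce $q$ coordinates of $u(s)$ at step $s$. These sets of coordinates are disjoint for distinct steps of the window. Consider the $qr/2\ge L/16$ pairs $(j,s)$ so produced with $s\ge r/2$. The corresponding variables $a_j(s)/\sigma_s$ are orthonormal.

Let $\mathcal H_0$ be the linear span of the trajectory of $y$. The squared norms of the projections of these orthonormal variables on $\mathcal H_0$ sum to $\sum_k\varrho_k^2$, where the $\varrho_k$ are the canonical correlations. By the formula for Gaussian mutual information and data processing,

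$$\sum_k\varrho_k^2\le-\sum_k\log(1-\varrho_k^2)\le2\mathcal I.$$

Let $\mathcal H_i$ be spanned by $\mathcal H_0$ and the messages entering $\Omega_i$ in the window. This adds at most $br|\partial\Omega_i|$ dimensions. By Bessel's inequality, each added dimension increases the sum of squared projections by at most $1$.

Everything computed inside $\Omega_i$ lies in $\mathcal H_i$. In particular $u_j(s)+k_2y_j(s)\in\mathcal H_i$ for our pairs. By (9), (12) and (13), their errors satisfy

$$\sum_{(j,s)}\mathbb E\,e_j(s)^2\ge k_1^2\,\frac r4\Big(\frac L{16}-\frac L{64}-br|\partial\Omega_i|\Big).$$

Different regions have disjoint sets of pairs. If $bd\theta\le1/128$, summing over $i$ gives a total error of at least $k_1^2r^2L/128$, which contradicts (11). Hence $b>\varphi(q)/(256d\log L)$. Since $\lceil L/T\rceil\le Cq$, inequality (7) finishes the proof. ∎

## E Proofs of Lemma 4 and Theorem 2

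Take $n=\lfloor L/2\rfloor\ge L/3$ and $\Pi=I$.

**Removing the plant from the loop.** Each source can recover its coordinate of $w_a$. Each actuator can recover its coordinate of

$$\chi(s)=y(s+1)-\gamma y(s)-\delta u(s)=\delta Ma(s)+w_y(s).$$

Conversely, each agent can rebuild its state from these signals. We may thus view the controller as a linear network with local inputs $w_a,\chi$ and local outputs $Y=-(u+k_2y)/k_1$. By (9), $e=k_1(Ma-Y)$.

In a window of any length, write

$$Y(s)=\sum_{k=1}^sN_kw_a(s-k)+N'\chi,$$

where $\chi$ stacks the earlier values. We have $\chi=\mathcal Dw_a+w_y$ with $\|\mathcal D\|\le\delta/(1-\gamma)=1/2$. Let $\mathcal E$ be the block row with blocks $N_k-\gamma^{k-1}M$. Then

$$\mathbb E|e(s)|^2=k_1^2\big(\|\mathcal E+N'\mathcal D\|_F^2+\|N'\|_F^2\big)\ge\frac{k_1^2}2\sum_{k=1}^s\|N_k-\gamma^{k-1}M\|_F^2.\tag{14}$$

**A matrix far from a small family.** Consider a family of $n\times n$ matrices whose sign patterns all occur among those of $n^2$ fixed polynomials of degree at most $p+1$ in $p$ real variables. We claim that if $p\le cL^2/\log L$, then there is an $M$ with entries $\pm1/(8\sqrt n)$ such that

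$$\|M\|\le1,\qquad\|N-M\|_F^2\ge n/256\quad\text{for every }N\text{ in the family}.\tag{15}$$

Warren's theorem [19], in the form of [20, Proposition 5.5], states that $m\ge p$ polynomials of degree at most $k$ in $p$ variables have at most $(8\mathrm ekm/p)^p$ sign patterns in $\{-,0,+\}^m$. Here this is at most $(16\mathrm en^2)^p\le\exp(n^2/16)$.

Let $\Sigma$ be a uniformly random sign matrix. By Hoeffding's inequality, it agrees with a given pattern in more than $3/4$ of its entries with probability at most $\exp(-n^2/8)$. A union bound over two $1/4$-nets of the sphere gives

$$\Pr\{\|\Sigma\|>8\sqrt n\}\le81^n\exp(-8n)\le\exp(-3n).$$

Since $\exp(-n^2/16)+\exp(-3n)<1$, some $\Sigma$ avoids all these events. Then $M=\Sigma/(8\sqrt n)$ satisfies (15), because each disagreement in sign contributes at least $1/(64n)$.

**Proof of Lemma 4.** For $r/2\le s<r$, put $N=\sigma_s^{-2}\sum_{k\le s}\gamma^{k-1}N_k$. The network maps $\zeta$ to $N\zeta$ when it is fed $\chi=0$ and $w_a(s-k)=\sigma_s^{-2}\gamma^{k-1}\zeta$. So $N$ belongs to the family $\mathcal M$ of matrices that can be computed linearly from sources to actuators in $r$ steps with message size $b$. This family does not depend on $M$.

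By (14) and Cauchy–Schwarz, $\mathbb E|e(s)|^2\ge\frac12k_1^2\sigma_s^2\|N-M\|_F^2$. If some $M$ satisfied (15) for $\mathcal M$, then on that plant every window would have

$$\sum_{s<r}\mathbb E|e(s)|^2\ge\frac r2\cdot\frac1{1250}\cdot\frac r4\cdot\frac L{768}>10^{-7}r^2L.$$

This contradicts (11). Thus no such $M$ exists, for any choice of sources and actuators.

(a) Ball growing gives a set $\Omega$ with $|\Omega|\le v$ and $|\partial\Omega|\le d\theta(v)|\Omega|$. With positive probability, $\lceil(L/|\Omega|)\log L\rceil+1$ images of $\Omega$ under uniformly random automorphisms cover the graph. Fix such a cover, and assign each agent to one set that contains it.

Let $z$ list the real numbers that enter some set of the cover during the $r$ steps. It has at most $CLbrd\theta(v)\log L$ entries. Each entry of $z$, and each output, is produced by some agent. It is therefore a linear combination of the coordinates of $\zeta$ in that agent's set and the numbers that entered that set earlier. There are at most $v(1+brd\theta(v))$ of these. Consequently

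$$z=\Phi z+\Psi\zeta,\qquad N=\Gamma_0+\Gamma_1(I-\Phi)^{-1}\Psi,\tag{16}$$

where $\Phi$ is nilpotent. The four matrices have fixed supports, with

$$p\le CLv\log L\,\big(1+brd\theta(v)\big)^2$$

free entries in total. Expanding $(I-\Phi)^{-1}$ as a finite geometric series shows that the entries of $N$ are fixed polynomials of degree at most $p+1$ in these variables. Hence $p>cL^2/\log L$. With $r\le CT$, this is (a).

(b) Balls of radius less than $D/2$ around two agents at distance $D$ are disjoint. So every agent has at least $L/2$ agents at distance at least $D/2$. By averaging, we can choose the sources and actuators so that at least half of the source–actuator pairs are this far apart.

If $r<D/2$, every $N\in\mathcal M$ vanishes on those pairs. Then any $M$ with entries $\pm1/(8\sqrt n)$ and $\|M\|\le1$ satisfies (15). Hence $r\ge D/2$, and $T\ge cD$. ∎

**Proof of Theorem 2.** Consider all matrices of the form (16) in which $I-\Phi$ is invertible, $z$ has $b$ entries per directed link, and each agent's outgoing entries and output depend only on its incoming entries and input. There are at most $p=L(db+1)^2$ free coefficients. The entries of $\det(I-\Phi)^2N$ have the signs of those of $N$, and they are polynomials of degree at most $2Ldb+1\le p+1$. The hypothesis on $b$ lets us choose an $M$ satisfying (15) for this family.

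Suppose a time-invariant controller has $J\le(1+\varepsilon_0)J^*$ on this plant. Start the window at time $0$. The $N_k$ no longer depend on $s$, so (10) and (14) give

$$\sum_{k\ge1}\|N_k-\gamma^{k-1}M\|_F^2\le2\varepsilon_0\tau L/k_1^2.$$

For $x\in[1-2\delta,1-\delta]$, put $N(x)=(1-\gamma x)\sum_{k\ge1}x^{k-1}N_k$. We have $1-\gamma x\le4\delta$ and $\sum_{k\ge0}x^{2k}\le\tau$. By Cauchy–Schwarz,

$$\|N(x)-M\|_F^2\le32\varepsilon_0L/k_1^2<n/256.$$

Up to a scalar factor, $N(x)$ is the transfer matrix of the network in the delay variable $x$. For all but finitely many $x$, it has the form (16), with coefficients given by the agents' rational transfer functions at $x$. This contradicts (15). ∎

## F Proof of Theorem 3

The agents first apply independent $\mathcal N(0,1)$ inputs up to time $n$. They then flood the recorded states and inputs along a spanning tree, one number per link per step. This takes $\mathrm{poly}(n,L)$ steps.

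Let $z(t)=[X(t);U(t)]$, and put

$$\Gamma=\frac1n\sum_{t=1}^nz(t)z(t)^\top,\qquad\Xi=\frac1n\sum_{t=1}^nw(t)z(t)^\top.$$

The least-squares estimate of $[A,B]$ has error $\Xi\Gamma^{-1}$. We have $\mathbb E\Gamma\succeq I$, $\mathbb E\Xi=0$, and $\|\operatorname{Cov}(z(t),z(t'))\|\le C\tau(1-\delta)^{|t-t'|}$. By the Gaussian fourth-moment formula, every entry of $\Gamma$ and $\Xi$ has variance at most $C\tau^3/n$. Markov's inequality shows that, with probability at least $1-\alpha$,

$$\|\Gamma-\mathbb E\Gamma\|_F+\|\Xi\|_F\le CL\tau^{3/2}/\sqrt{n\alpha}.$$

Let $\Delta=c\tau^{-5}$ with $c$ small, and take $n=\lceil CL^2\tau^{13}/\alpha\rceil$. On the event above, the estimate is within $\Delta/3$ of the truth. Every agent rounds it, by a common rule, to a nearest point $(\hat A,\hat B)$ of a fixed finite $\Delta/3$-net of the admissible plants. This point is within $\Delta$ of $(A,B)$. The agents then run a prearranged instance of Algorithm 1 for $(\hat A,\hat B)$.

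It remains to check accuracy. The matrix $\tilde F=\hat A+\hat BK^*$ is within $2\Delta$ of $F$ and has norm at most $1-\delta/4$. The cost matrix

$$\sum_{k\ge0}(\tilde F^k)^\top(I+K^{*\top}K^*)\tilde F^k$$

is therefore within $C\tau^2\Delta$ of $S$. It also dominates the Riccati solution $\hat S$ of the estimated plant. Exchanging the two plants gives $\|\hat S-S\|\le C\tau^2\Delta$.

The optimal gains and closed-loop matrices of the two plants thus differ by at most $C\tau^2\Delta$. Since $h\le\tau$ and the open-loop and closed-loop matrices are contractions, the two plants' ideal matrices in (4) differ by at most $C\tau^3\Delta\le c_0\tau^{-2}/2$.

Algorithm 1 is $(c_0\tau^{-2}/2)$-accurate for the estimated plant, and hence $c_0\tau^{-2}$-accurate for the true one. Lemma 1 with $h\le T/3$ gives $J\le(1+\varepsilon)J^*$. ∎
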